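# What spectra and power ratios reveal about the origin of oscillations in linearized integrate-and-fire circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Different sub-circuits can generate $\gamma$ oscillations, and model studies suggest that oscillatory stimuli do not tell them apart. We determine what one recorded signal reveals within the linear response theory of coupled populations of leaky integrate-and-fire (LIF) neurons. The number of populations, their working points, the connections and the recording weights are all unknown. Synaptic and recording filters may be any combination of rational functions with fixed or Gaussian distributed delays.

We assume exact data and working points that avoid an explicit finite list of coincidences. Every population must receive a connection and have a path to the electrode. The resting spectrum on any frequency interval then excludes all smaller circuits. Among circuits of the same size, it fixes the working points, and the connectivity up to diagonal similarity. It therefore fixes the anatomical origin of every mode. For strongly connected circuits, the excess spectrum of one current stimulus fixes, in the same sense, the eigenvalues of the sub-circuit on every set of populations.

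The power ratio, which experiments commonly report, leaves exactly one further freedom, provided that no population is driven solely by a filtered copy of the recorded signal. That freedom is feedback of the recorded signal. In a two-population circuit it connects interneuron $\gamma$ with pyramidal-interneuron $\gamma$. The proofs rest on a theorem about parabolic cylinder functions, which shows that LIF transfer functions at such working points are algebraically independent.

## Author Summary

A field potential mixes the activity of many groups of neurons, most of which are never observed separately. One would not expect its power spectrum to say which groups generate a rhythm. We prove that in a standard model of cortical circuits the exact spectrum does say this, provided that the groups operate at suitably distinct working points, receive input from the circuit and influence the recording. Each group then leaves a signature that the others cannot imitate. We also identify the information that is lost when a stimulus response is divided by the resting spectrum. For two groups, it is the information that separates the two classical mechanisms of $\gamma$ oscillations.

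## Introduction

Network oscillations in the $\gamma$ range are usually attributed either to a loop among inhibitory neurons (ING) or to a loop between excitatory and inhibitory neurons (PING). Cardin et al. [1] stimulated each cell type periodically and divided the power of the local field potential (LFP) by its value at rest. This power ratio showed a $\gamma$ resonance only when interneurons were driven. Tiesinga and Sejnowski [2] argued that such experiments cannot decide between the two mechanisms.

Bos et al. [3] made the anatomical origin of an oscillation precise through the sensitivity of an eigenvalue of the effective connectivity to each connection. Bos, Schücker and Helias [4] then asked whether this origin can be inferred from responses to oscillatory stimuli. They compared resting spectra, excess spectra and power ratios. They found that different two-population motifs respond alike, and that the power ratio of a single population does not depend on its feedback. Their examples leave open whether the information is absent from the data or only difficult to read.

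The theory of network identification gives little reason for optimism. Even with known, identical scalar nodes, all nodes must be excited or all must be measured [5, Theorem 5]. The same study gives a two-node example in which known, different node dynamics remove this requirement. Results for unknown dynamics typically assume a known graph and several accessible nodes [6]. An LFP experiment offers one signal, and neither the nodes nor their number are known.

We here resolve the question for the three measures of [4], in the LIF model of that study and under the assumptions stated in the abstract. In the first part we show that transfer functions at different working points behave like independent variables. In the second part we use this to recover the circuit from the resting spectrum, and its principal minors from an excess spectrum. The third part classifies the circuits that share a power ratio and applies the result to ING and PING.

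Several ideas come from elsewhere. Our independence theorem resembles Kolchin's theorem for Bessel functions [7], with the roles of argument and order exchanged. In the order, parabolic cylinder functions obey difference equations, for which Galois-theoretic independence results exist [8, 9]. Unknown membrane time constants produce arbitrarily many unrelated step sizes, so we give a direct analytic proof. Its use of exponential weights and the Stokes phenomenon is modeled on Ramis' density theorem [10]. Uniqueness up to scaling, delay and loop transformations also appears in the work of Boyd and Chua on systems with one nonlinearity [11]. That feedback leaves a signal-to-noise ratio unchanged is classical. Our contribution on that point is the converse.

## Results

### The circuit and its three response measures

We write $s=i\omega$ and $\bar h(s)=h(-s)$. Population $i$ has a membrane time constant $\tau_i>0$ and receives input with mean $\mu_i$ and noise amplitude $\sigma_i$. Its reset and threshold, in the units $\sqrt2\,(V-\mu_i)/\sigma_i$, are $a_i<b_i$. These may include the shift caused by synaptic filtering [12]. We call $(\tau_i,a_i,b_i)$ the *working point*, and $(\tau_i,a_i)$ and $(\tau_i,b_i)$ its *boundaries*. Let

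$$
F_x(z)=\int_0^\infty t^{z-1}e^{-t^2/2+xt}\,dt,\qquad f_x=\frac{F_x}{F_0},\qquad f_x'=\partial_xf_x, \tag{1}
$$

continued meromorphically in $z$. Up to normalization, $f_x$ is the parabolic cylinder function $e^{x^2/4}D_{-z}(-x)$. At $z=\tau_is$ we define

$$
X_i(s)=\frac{f'_{b_i}-f'_{a_i}}{f_{b_i}-f_{a_i}},\qquad R_i(s)=\frac{f_{a_i}}{f_{b_i}-f_{a_i}}. \tag{2}
$$

The LIF transfer function is a positive constant times $X_i(s)/(1+s\tau_i)$ [12, 13, 14]. The spectrum of an isolated spike train is proportional to $1+R_i+\bar R_i$.

Let $\mathbb F$ be the field of functions generated over $\mathbb R$ by $s$ and all $e^{\alpha s+\beta s^2}$ with real $\alpha,\beta$. We call its elements *filters*. They include rational synaptic kernels, fixed and Gaussian distributed delays, and all their sums and products. The effective connectivity of [4] has the form

$$
M=XW,\qquad X=\operatorname{diag}(X_1,\dots,X_N),\qquad W\in\mathbb F^{N\times N},
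$$

where $W_{ij}$ collects all remaining factors of the connection from $j$ to $i$. The electrode records the population activities through a vector of filters $c\in\mathbb F^N$. A fluctuation in population $k$ reaches the electrode with transfer function $q_k$, where

$$
q^{\mathrm T}=c^{\mathrm T}(\mathbb 1-XW)^{-1}. \tag{3}
$$

The *resting spectrum* is

$$
C=\sum_kD_k\,\bigl[1+\epsilon(R_k+\bar R_k)\bigr]\,q_k\bar q_k, \tag{4}
$$

with constants $D_k>0$. Here $\epsilon=0$ gives the white noise of [4], and $\epsilon=1$ gives the renewal noise used in [15].

A stimulus modulates input currents and output rates through filter vectors $I^{\mathrm C},I^{\mathrm R}\in\mathbb F^N$. As its frequency is swept, it yields the *excess spectrum* $\delta C$ and the *power ratio* $\rho$:

$$
\chi=\sum_kq_k\,(X_kI^{\mathrm C}_k+I^{\mathrm R}_k),\qquad \delta C=\chi\bar\chi,\qquad \rho=1+\frac{\delta C}{C}. \tag{5}
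$$

A *circuit* is any choice of $N$, working points, $W$, $c$, $D_k$ and $\epsilon\in\{0,1\}$ with $\det(\mathbb 1-XW)\not\equiv0$. We impose neither stability, nor Dale's law, nor self-consistency of the working points. Imposing them only removes competing circuits. All three measures are meromorphic in $s$, so two circuits that agree on a frequency interval agree everywhere.

We use three conditions.

- A circuit is *heterogeneous* if no $a_i$ or $b_i$ is zero and the $2N$ pairs $(\tau_i,|a_i|)$, $(\tau_i,|b_i|)$ are distinct. This holds outside finitely many hyperplanes, and it allows all time constants to be equal.
- A population is *driven* if its row of $W$ is nonzero.
- A population is *visible* if a directed path, possibly of length zero, leads from it to some population $k$ with $c_k\ne0$.

Two circuits are *equivalent* if, after relabeling, they have the same working points and

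$$
\tilde W=\Lambda^{-1}W\Lambda,\qquad \tilde c=\Lambda c \tag{6}
$$

for a diagonal matrix $\Lambda$ of nonzero filters. Equivalent circuits have the same wiring diagram, the same transfer function around every loop and the same eigenvalue trajectories. For a simple eigenvalue of $M$ with right and left eigenvectors $u$ and $v$, they also have the same sensitivity measure

$$
Z_{kl}=\frac{v_kM_{kl}u_l}{v^{\mathrm T}u},
$$

because $u$ and $v$ become $\Lambda^{-1}u$ and $\Lambda v$. Equivalence thus preserves the anatomical origin in the sense of [3, 4].

### Independence of the transfer functions

Put $g(z)=f_0'(z)=\sqrt2\,\Gamma(\tfrac{z+1}2)/\Gamma(\tfrac z2)$. Let $\mathbb K\supset\mathbb F$ be the field generated over $\mathbb C$ by $s$, all $g(\tau s)$ with $\tau>0$, and all $e^{\alpha s+\beta s^2}$ with $\alpha\in\mathbb C$ and $\beta\in\mathbb R$.

**Theorem 1.** *Let $(\tau_j,x_j)$, $j=1,\dots,m$, be pairs of nonzero real numbers such that the pairs $(\tau_j,|x_j|)$ are distinct. Then the $3m$ functions*

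$$
f_{x_j}(\tau_js),\qquad f'_{x_j}(\tau_js),\qquad f_{-x_j}(\tau_js)
$$

*are algebraically independent over $\mathbb K$. In particular, the $4N$ functions $X_i,R_i,\bar X_i,\bar R_i$ of a heterogeneous circuit are algebraically independent over $\mathbb K$.*

Negative $\tau_j$ are allowed, so a transfer function is also independent of its own complex conjugate on the frequency axis. This is what lets us work with power alone. A spectrum is one function of frequency, but Theorem 1 allows us to treat it as a function of many variables that can be changed separately.

### The resting spectrum

**Theorem 2.** *Consider a heterogeneous circuit of $N$ populations, all driven and visible. Every circuit with the same resting spectrum has at least $N$ populations. If it has exactly $N$, the two circuits are equivalent.*

No condition is placed on the second circuit. If both satisfy the hypotheses, applying the theorem in both directions shows that they have the same size and are equivalent.

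None of the three hypotheses can simply be dropped. An invisible population does not enter Eq (4). For white noise, neither does the working point of an undriven population. If all working points and all $D_k$ coincide, then $W\to QWQ^{\mathrm T}$, $c\to Qc$ preserves the spectrum for every real orthogonal $Q$, and in general changes the wiring diagram. Some rescaling is also unavoidable, since a constant $\Lambda$ in Eq (6) is compensated by $\tilde D_k=D_k/\Lambda_{kk}^2$.

### The excess spectrum

We call a circuit *strongly connected* if every ordered pair of populations, equal or not, is joined by a directed walk of positive length.

**Theorem 3.** *Consider a heterogeneous, strongly connected circuit of $N$ populations, and a current stimulus ($I^{\mathrm R}=0$) with $\chi\not\equiv0$. Every circuit that has the same excess spectrum under some stimulus has at least $N$ populations. If it has exactly $N$, then after relabeling it has the same working points, and $\tilde W$ has the same principal minors as $W$.*

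One response curve therefore fixes the characteristic polynomial of every principal submatrix of $M$. This gives the eigenvalue trajectories that any set of populations would have in isolation, at the same working points.

The conclusion cannot be strengthened to equivalence. If one population $k$ is both stimulated and recorded, $\chi$ is proportional to $[(X^{-1}-W)^{-1}]_{kk}$, which does not change when $W$ is transposed. The extent to which principal minors determine a matrix is studied in [16].

### The power ratio

Replacing $W$ by $W+\beta c^{\mathrm T}$, with $\beta\in\mathbb F^N$, feeds the recorded signal back into the populations.

**Theorem 4.** *(a) Two circuits that differ only by $W\to W+\beta c^{\mathrm T}$ have the same power ratio for every stimulus.*

*(b) Consider a heterogeneous circuit of $N$ visible populations in which no row of $W$ is an $\mathbb F$-multiple of $c^{\mathrm T}$, and a stimulus with $\chi\not\equiv0$. Every circuit that has the same power ratio under some stimulus has at least $N$ populations. If it has exactly $N$, it is equivalent to the circuit with connectivity $W+\beta c^{\mathrm T}$ for some $\beta\in\mathbb F^N$.*

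Under these hypotheses, one power ratio already determines $W$ up to equivalence and feedback. By part (a), no further stimulus can reveal the feedback.

Suppose, for example, that the recorded signal is the activity of population $k$. Then $\beta c^{\mathrm T}$ is an arbitrary change of column $k$. At fixed working points, the power ratio observed in a population is thus independent of all its outgoing connections, including its self-coupling. In the microcircuit of [4], the peak in the power ratio of population 2/3I therefore cannot be a signature of the 2/3I self-loop. This sharpens the conclusion reached there by mode decomposition.

### ING and PING in a two-dimensional circuit

Let $W_{ij}=w_{ij}h_ik_j$ for $i,j\in\{\mathrm E,\mathrm I\}$, with nonzero filters $h_i,k_j$ and real weights $w_{\mathrm{EE}}>0>w_{\mathrm{EI}}$ and $w_{\mathrm{IE}}\ge0\ge w_{\mathrm{II}}$. Assume that the last two are not both zero. Following [4, 17], the LFP adds the magnitudes of the currents onto excitatory cells, so $c_j=|w_{\mathrm Ej}|k_j$. At fixed working points, consider the circuits with

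$$
w_{\mathrm{IE}}(t)=w_{\mathrm{IE}}+t\,w_{\mathrm{EE}},\qquad
w_{\mathrm{II}}(t)=w_{\mathrm{II}}+t\,|w_{\mathrm{EI}}|,\qquad
-\frac{w_{\mathrm{IE}}}{w_{\mathrm{EE}}}\le t\le\frac{|w_{\mathrm{II}}|}{|w_{\mathrm{EI}}|}. \tag{7}
$$

They all obey Dale's law. At the left end the interneurons receive no excitatory connection, which is the ING motif. At the right end they do not inhibit one another, which is the PING motif.

**Corollary 5.** *All circuits in Eq (7) have identical LFP power ratios for every stimulus. If the working points are heterogeneous, any two of them have different resting spectra, and different excess spectra for every nonzero current stimulus.*

This is a statement about the functions in Eqs (4) and (5). They describe stationary activity for those members of the family that are stable.

### Finitely many frequencies

**Corollary 6.** *Let a parameter $\theta$ in an open subset of $\mathbb R^r$ describe a family of circuits that satisfy the hypotheses of Theorem 2. Suppose that $C(i\omega;\theta)$ is real analytic in $(\omega,\theta)$ for $\omega$ in an open interval. Then, for almost every choice of $2r+1$ frequencies in that interval, any two members whose spectra agree at these frequencies are equivalent.*

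## Discussion

### Equal versus distinct working points

The two-population examples of [4] give both populations the same transfer function. In that case the population basis can be rotated without changing the spectrum. In the spiking microcircuit of the same study the working points differ. Theorem 1 shows that, apart from explicit coincidences, such differences single out the population basis. We have not checked the heterogeneity condition numerically for that particular model.

### Absolute versus relative spectra

Power ratios are popular because they cancel the unknown filtering by tissue and electrode. Theorems 2 and 3 show that uniqueness does not need this cancellation, as long as the filter lies in $\mathbb F$. Theorem 4 shows its cost: the division also cancels all feedback of the recorded signal. Along the family in Eq (7), the numerator and the denominator each distinguish ING from PING, while their quotient does not. This supports the recommendation of [4] to examine absolute spectra as well.

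### Exact versus noisy data

Our theorems concern uniqueness and give no error bounds. Bos et al. [4] found that changes of the working point alter the shape of the transfer function only slightly in the fluctuation-driven regime. We therefore expect reconstruction to be poorly conditioned there.

The theorems are also statements about linear response theory, which approximates a finite spiking network. As in [4], the transfer function omits the modulation of the input variance and a refractory term, and the noise sources of different populations are independent. Quantitative bounds and the removal of these restrictions remain open.

## Methods

### Even and odd solutions

Differentiating $F_x(z)$ in $x$ raises $z$ by one, and integration by parts gives $F_x(z+2)=xF_x(z+1)+zF_x(z)$. Hence $f_x$ solves

$$
y''=xy'+zy
$$

with initial values $(1,g(z))$ at $x=0$. Let $E(x,z)$ and $O(x,z)$ be the solutions with initial values $(1,0)$ and $(0,1)$. They are entire in both variables, and even and odd in $x$, respectively. Therefore

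$$
f_{\pm x}=E\pm gO,\qquad f'_{\pm x}=\pm E'+gO'. \tag{8}
$$

The Wronskian identity gives

$$
EO'-E'O=e^{x^2/2},\qquad f_xf'_{-x}+f'_xf_{-x}=2g\,e^{x^2/2}. \tag{9}
$$

If $y$ solves the equation with parameter $z$, then $y'$ solves it with $z+1$, and $e^{x^2/2}y(ix)$ solves it with $1-z$. Comparing initial values yields

$$
(E,O,E',O')(x,-z)=e^{x^2/2}\,\bigl(O',\,-iE'/z,\;izO,\;E\bigr)(ix,z). \tag{10}
$$

The reflection formula for $\Gamma$ gives

$$
g(z)g(-z)=-z\tan(\pi z/2). \tag{11}
$$

In particular $g(-\tau s)\in\mathbb K$ for $\tau>0$.

Below, $A$ denotes a positive constant that may change from line to line. Let $\mathcal O$ be the ring of entire functions with $|h(s)|\le Ae^{A\sqrt{|s|}}$. For fixed $x\in\mathbb C$, the functions $E,O,E',O'$ belong to $\mathcal O$. This follows from Gronwall's inequality for the vector $(y,\,y'/\sqrt{1+|z|})$ along the segment from $0$ to $x$.

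### Separating exponentials and gamma factors

Call a function *tame* if it is continuous on the closed sector $|\arg s|\le3\pi/4$, holomorphic inside, and bounded there by $Ae^{A\sqrt{|s|}}$. Tame functions form a ring containing $\mathcal O$. By Stirling's formula it also contains every $g(\tau s)$ with $\tau>0$.

For distinct positive $\tau_1,\dots,\tau_r$ and $n\in\mathbb Z^r$, write $G_n(s)=\prod_kg(\tau_ks)^{n_k}$.

**Lemma 7.**

*(a) A tame function that decays exponentially along a ray $\arg s=\theta\in[0,\pi/2)$ is zero.*

*(b) The functions $e^{\alpha s+\beta s^2}$, with $\alpha\in\mathbb C$ and $\beta\in\mathbb R$, are linearly independent over the tame functions.*

*(c) The functions $G_n(s)\,e^{\alpha s+\beta s^2}$ are linearly independent over $\mathcal O$.*

*Proof.* (a) Let $h=O(e^{-\eta|s|})$ on the ray, with $\eta>0$. For large $A$, the function $h_1=he^{-A\sqrt s}$ is bounded on the sector. The function $h_1(s)\exp(\eta e^{-i\pi/4}s)$ is bounded on the rays with arguments $\theta$ and $3\pi/4$. These enclose an angle smaller than $\pi$, so by the Phragmén–Lindelöf principle it is bounded between them. Thus $h_1(i\omega)$ decays exponentially as $\omega\to+\infty$, and

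$$
\int_{\mathbb R}\frac{\log|h_1(i\omega)|}{1+\omega^2}\,d\omega=-\infty .
$$

A bounded holomorphic function on the right half-plane with this property is zero [18].

(b) Take a finite relation with nonzero tame coefficients. Choose $\theta\in(0,\pi/4)$ such that the distinct $\alpha$ that occur have distinct values of $\operatorname{Re}(\alpha e^{i\theta})$. On this ray one exponential exceeds all others by a factor of at least $e^{\eta|s|}$, for some $\eta>0$ and all large $|s|$. Its coefficient therefore decays exponentially, contradicting (a).

(c) We may multiply a relation by powers of the $g(\tau_ks)$ to make all exponents nonnegative. By (b), it then suffices to treat the $G_n$ alone.

Take a relation $\sum_nh_nG_n=0$ with nonzero $h_n\in\mathcal O$, nonnegative exponents, and as few terms as possible. It has at least two terms. Replacing $s$ by $-s$ and using Eq (11) gives

$$
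\sum_n\hat h_n(s)\,G_{-n}(s)\,T_n(s)=0,\qquad T_n(s)=\prod_k\tan(\pi\tau_ks/2)^{n_k},
$$

with nonzero $\hat h_n\in\mathcal O$. Multiply by a large power of $\prod_kg(\tau_ks)\cos(\pi\tau_ks/2)$. Each $\hat h_nG_{-n}$ becomes tame, and each $T_n$ becomes a sum of exponentials with constant coefficients. By (b), the total coefficient of each exponential vanishes. We may therefore evaluate the exponentials at an independent point $t$:

$$
\sum_n\hat h_n(s)\,G_{-n}(s)\,T_n(t)=0. \tag{12}
$$

No two of the $T_n$ are proportional. Indeed, for $n\ne0$, let $\tau_k$ be the smallest time constant with $n_k\neq0$. As $t\to+\infty$,

$$
T_n(it)=i^{\sum_ln_l}\bigl(1-2n_ke^{-\pi\tau_kt}+o(e^{-\pi\tau_kt})\bigr),
$$

so $T_n$ is not constant, and $T_n/T_{n'}=T_{n-n'}$. A linear combination of Eq (12) at two values of $t$ can therefore remove one term while keeping another. This gives a shorter nontrivial relation, a contradiction. ∎

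### Separating growth rates in $\sqrt s$

**Lemma 8.** *Take finitely many $\tau_j>0$ and $x_j\in\mathbb C$. Assign the weight $\pm x_j\sqrt{\tau_j}$ to $f_{\pm x_j}(\tau_js)$ and $f'_{\pm x_j}(\tau_js)$, and the weight zero to $s$ and $g(\tau_js)$. If a polynomial in these functions vanishes identically, so does its part of each total weight.*

*Proof. Step 1: a class of expansions.* Let $\mathcal G$ be the set of functions $h$ on $[1,\infty)$ for which there are numbers $h_n$ and $A$ with

$$
\Bigl|h(s)-\sum_{n<m}h_ns^{-n/2}\Bigr|\le A^{m+1}\sqrt{m!}\;s^{-m/2}\qquad(m\ge0,\ s\ge1).
$$

This is a Gevrey class. The bound implies $|h_n|\le A^{n+1}\sqrt{n!}$. Together with $n!\,(m-n)!\le m!$, this shows that $\mathcal G$ is a ring. If all $h_n$ vanish, the choice $m=\lfloor s/(eA)^2\rfloor$ shows that $h$ decays exponentially.

*Step 2: the normalized integrals lie in $\mathcal G$.* For $p\in\{0,1\}$ and $z>0$, define $J_{x,p}$ by

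$$
F_x(z+p)=z^{(z+p-1)/2}\,e^{-z/2+x\sqrt z}\,J_{x,p}(z).
$$

In Eq (1) substitute $t=\sqrt z\,u$. Then put $v^2=(u^2-1)/2-\log u$, where $v$ has the sign of $u-1$, and finally $v=w/\sqrt z$. The result is

$$
J_{x,p}(z)=\int_{\mathbb R}e^{-w^2}K_w(w/\sqrt z)\,dw,\qquad
K_w(v)=\exp\Bigl(xw\,\frac{u(v)-1}{v}\Bigr)\frac{2v\,u(v)^p}{u(v)^2-1}.
$$

Near zero, $u(v)=1+v+O(v^2)$ is holomorphic. So $K_w$ is holomorphic and bounded by $Ae^{A|w|}$ on a disc $|v|\le r_0$ that does not depend on $w$. For real $v$ we have $|u-1|\le\sqrt2\,|v|$. Moreover $u\sim\sqrt2\,v$ as $v\to+\infty$, and $u\to0$ as $v\to-\infty$. Hence $|K_w(v)|\le A(1+|v|)e^{A|w|}$ on the real line.

For $m\ge1$ and every real $v$, the remainder of $K_w$ after $m$ Taylor terms is therefore at most $Ae^{A|w|}(2|v|/r_0)^m$. For $|v|\le r_0/2$ this is Cauchy's estimate. For larger $|v|$ one bounds $K_w$ and the Taylor terms separately. Since

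$$
\int_{\mathbb R}|w|^me^{-w^2+A|w|}\,dw\le A_1^{m+1}\sqrt{m!}
$$

for some $A_1$, we obtain $J_{x,p}(\tau s)\in\mathcal G$ for every $\tau>0$. In addition, $J_{0,0}(z)\to\sqrt\pi$ as $z\to\infty$, and

$$
f_x=e^{x\sqrt z}\,\frac{J_{x,0}}{J_{0,0}},\qquad
f'_x=\sqrt z\,e^{x\sqrt z}\,\frac{J_{x,1}}{J_{0,0}},\qquad g=f_0'.
$$

*Step 3: separation.* Write the relation as $\sum_\kappa P_\kappa=0$, where $P_\kappa$ is the part of weight $\kappa$. Each $P_\kappa$ is tame by Eq (8). For a large integer $L$, all the functions

$$
h_\kappa=s^{-L}\prod_jJ_{0,0}(\tau_js)^L\,e^{-\kappa\sqrt s}\,P_\kappa
$$

lie in $\mathcal G$, and $\sum_\kappa e^{\kappa\sqrt s}h_\kappa=0$. If the expansion of $h_\kappa$ is zero, then $P_\kappa$ decays exponentially on the positive axis, and $P_\kappa=0$ by Lemma 7(a).

Discard these terms and suppose that some remain. Among them, consider those with the largest $\operatorname{Re}\kappa$. Let $n$ be the first order at which one of these has a nonzero expansion coefficient $h_{\kappa,n}$. Division by $e^{\operatorname{Re}\kappa\sqrt s}s^{-n/2}$ gives

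$$
\sum h_{\kappa,n}\,e^{i\operatorname{Im}\kappa\,\sqrt s}\to0\qquad(s\to\infty),
$$

where the sum runs over these $\kappa$. Their imaginary parts are distinct, and a nonzero trigonometric sum cannot tend to zero. This is a contradiction. ∎

### Proof of Theorem 1

By Eqs (8) and (9), each triple in the theorem generates the same field over $\mathbb K$ as $E,O,E',O'$ at $(x_j,\tau_js)$. By Eq (10), a pair $(\tau_j,x_j)$ with $\tau_j<0$ can be replaced by $(-\tau_j,ix_j)$. We may thus assume that $\tau_j>0$, that $x_j\in\mathbb C\setminus\{0\}$, and that the pairs $(\tau_j,x_j^2)$ are distinct.

We must show that the $3m$ functions $E_j,O_j,E_j'$ are algebraically independent over $\mathbb K$. They belong to $\mathcal O$. By Lemma 7(c), a relation over $\mathbb K$ splits, after clearing denominators, into relations over $\mathbb C[s]$. It is therefore enough to prove independence over $\mathbb C(s)$.

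Let $\mathfrak p$ be the ideal of polynomials over $\mathbb C[s]$, in $4m$ variables, that vanish at the functions $E_j,O_j,E'_j,O'_j$. Using the same letters for the variables, define the derivations

$$
U_j=O_j\,\partial_{E_j}+O'_j\,\partial_{E'_j},\qquad V_j=E_j\,\partial_{O_j}+E'_j\,\partial_{O'_j},
$$

and, for each time constant $\tau$ that occurs,

$$
U^\tau=\sum_{\tau_j=\tau}x_jU_j,\qquad V^\tau=\sum_{\tau_j=\tau}x_jV_j .
$$

Let $P\in\mathfrak p$. Express it through the $f_{\pm x_j}$ and $f'_{\pm x_j}$ by Eq (8), and clear the powers of $g$ in the denominators. By Lemma 8, the relation remains true if these functions are multiplied by $\exp(\pm tx_j\sqrt{\tau_j})$, for any $t$. At $t=0$, this substitution changes $(E_j,O_j,E_j',O_j')$ at the rate

$$
x_j\sqrt{\tau_j}\;\bigl(gO_j,\;E_j/g,\;gO'_j,\;E'_j/g\bigr),\qquad g=g(\tau_js).
$$

Hence, as functions of $s$,

$$
\sum_\tau\sqrt\tau\,\Bigl(g(\tau s)\,U^\tau P+g(\tau s)^{-1}\,V^\tau P\Bigr)=0 .
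$$

By Lemma 7(c), every $U^\tau P$ and every $V^\tau P$ vanishes. So $U^\tau$ and $V^\tau$ preserve $\mathfrak p$, and so do their commutators.

Put $H_j=[U_j,V_j]$. Then $[H_j,U_j]=2U_j$ and $[H_j,V_j]=-2V_j$, and derivations with different indices commute. It follows that $[U^\tau,V^\tau]=\sum_{\tau_j=\tau}x_j^2H_j$. Taking the commutator with this derivation $n$ times turns $U^\tau$ and $V^\tau$ into

$$
\sum_{\tau_j=\tau}x_j(2x_j^2)^nU_j\qquad\text{and}\qquad\sum_{\tau_j=\tau}x_j(-2x_j^2)^nV_j .
$$

The $x_j^2$ in these sums are distinct and nonzero. By the Vandermonde determinant, each of $U_j$, $V_j$ and $H_j$ preserves $\mathfrak p$.

These $3m$ derivations thus descend to the field generated by the functions over $\mathbb C(s)$. They are linearly independent over that field. Indeed, $U_j,V_j,H_j$ act only on the matrix $\left(\begin{smallmatrix}E_j&O_j\\E'_j&O'_j\end{smallmatrix}\right)$, which is invertible, and they multiply it on the right by a basis of the traceless matrices. In characteristic zero, the transcendence degree is then at least $3m$. By Eq (9), the field is generated by the $3m$ functions $E_j,O_j,E'_j$, so these are independent.

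Finally, $X_i$ and $R_i$ are algebraically independent rational functions of $f_{a_i},f'_{a_i},f_{b_i},f'_{b_i}$. In a heterogeneous circuit, different populations and different signs of $s$ use disjoint sets of independent functions. This proves the last assertion. ∎

### Matching the populations of two circuits

For a heterogeneous circuit we may now treat $X_i,R_i,\bar X_i,\bar R_i$ as indeterminates. We write $\partial_i=\partial/\partial X_i$.

**Lemma 9.** *Consider a heterogeneous circuit of $N$ populations. Let $\Theta$ be a rational function of its $X,R,\bar X,\bar R$ over $\mathbb F$, with $\partial_i\Theta\ne0$ for all $i$. Suppose that the same function of $s$ is also a rational expression $\tilde\Theta$ over $\mathbb F$ in the corresponding functions of a second circuit. Then $\tilde N\ge N$. If $\tilde N=N$, the working points agree after relabeling, and $\Theta=\tilde\Theta$ as rational functions.*

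*Proof.* Adjoin to $\mathbb K$ the functions $f_{\pm x}$ and $f'_{\pm x}$, at $z=\tau s$ and at $z=-\tau s$, for all boundaries $(\tau,x)$ of both circuits. Boundaries with $x=0$ add nothing. By Theorem 1 and Eq (9), the result is a field of rational functions in independent coordinates. For each boundary $(\tau,x)$ of the first circuit, heterogeneity allows us to use $f_x,f'_x,f_{-x}$ as coordinates.

Fix a population $i$ of the first circuit, and let $x\in\{a_i,b_i\}$. At $z=\tau_is$, Eq (2) gives

$$
\frac{\partial\Theta}{\partial f'_x}=\pm\frac{\partial_i\Theta}{f_{b_i}-f_{a_i}}\ne0. \tag{13}
$$

*Every boundary occurs in the second circuit.* Consider the derivation

$$
f_{-x}\frac{\partial}{\partial f_x}-f'_{-x}\frac{\partial}{\partial f'_x}.
$$

It annihilates all coordinates except $f_x$ and $f'_x$. By Eq (9), it also annihilates $f'_{-x}$. If $(\tau_i,x)$ were not a boundary of the second circuit, it would annihilate $\tilde\Theta$, and so

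$$
\frac{f'_{-x}}{f_{-x}}=\frac{\partial\Theta/\partial f_x}{\partial\Theta/\partial f'_x}.
$$

By Eq (9), the left side depends on the coordinate $f_{-x}$. The right side does not. This contradiction shows that all $2N$ boundaries occur in the second circuit, so $\tilde N\ge N$.

*The boundaries are paired in the same way.* Let $\tilde N=N$. Then the two circuits have the same boundaries, and the second is heterogeneous as well. Suppose that it assigns $(\tau_i,a_i)$ and $(\tau_i,b_i)$ to different populations $j$ and $k$. Let $\ell_j$ and $\ell_k$ be the denominators in Eq (2) for these populations.

The derivation $\partial/\partial f'_{a_i}+\partial/\partial f'_{b_i}$ annihilates $\Theta$. Hence

$$
\pm\frac1{\ell_j}\frac{\partial\tilde\Theta}{\partial\tilde X_j}\pm\frac1{\ell_k}\frac{\partial\tilde\Theta}{\partial\tilde X_k}=0,
$$

and both terms are nonzero by Eq (13). Now double the four coordinates that define $\tilde X_j$. This leaves every $\tilde X$ and $\tilde R$ and their reflections unchanged. It therefore halves the first term and preserves the second, a contradiction.

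The working points thus agree, and the last assertion follows from Theorem 1. ∎

### From a spectrum to a space of responses

For $y\in\mathbb F(X)$, let $\bar y\in\mathbb F(\bar X)$ be obtained by reflecting the coefficients and replacing $X$ by $\bar X$. All spans are taken over $\mathbb F$, and $\operatorname{span}y$ denotes the span of the entries of a vector $y$.

**Lemma 10.** *Let $\Theta=\sum_kD_ky_k\bar y_k$, with $D_k>0$ and $y_k\in\mathbb F(X)$. Then $\Theta$ determines $\operatorname{span}y$. If $\partial_i\Theta=0$, then $\partial_iy=0$.*

*Proof.* Write $y=Be$, where the entries of $e$ are a basis of $\operatorname{span}y$ and $B$ is a matrix over $\mathbb F$ of full column rank. Then $\Theta=e^{\mathrm T}S\bar e$ with $S=B^{\mathrm T}\operatorname{diag}(D_k)\bar B$. The matrix $S$ is positive definite at almost every point of the frequency axis, so it is invertible over $\mathbb F$.

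Regard $\Theta$ as an element of $\mathbb F(X)\otimes_{\mathbb F}\mathbb F(\bar X)$, which embeds in $\mathbb F(X,\bar X)$. Applying all linear functionals to the second factor yields exactly the span of the entries of $e^{\mathrm T}S$, which is $\operatorname{span}y$. These operations commute with $\partial_i$, which gives the second claim. ∎

### From the space of responses to the connectivity

Let $w_i^{\mathrm T}$ be row $i$ of $W$, and put $p_i^{\mathrm T}=w_i^{\mathrm T}(\mathbb 1-XW)^{-1}$, with entries $p_{ij}$. Both $q$ and $p_i$ are power series in $X$, with constant terms $c$ and $w_i$. Differentiating the inverse matrix gives

$$
\partial_iq=q_i\,p_i,\qquad \partial_jp_i=p_{ij}\,p_j,\qquad \partial_j^2q=2p_{jj}\,\partial_jq. \tag{14}
$$

The series $q_i$ is a sum over walks from $i$ to the electrode. Along a shortest walk, the distance to the electrode drops by one at each step. The populations visited therefore determine the walk, and its monomial cannot cancel. So $q_i\ne0$ exactly when $i$ is visible. In the same way, $p_{ij}\neq0$ exactly when a walk of positive length leads from $j$ to $i$.

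**Lemma 11.** *Let $(W,c)$ and $(\tilde W,\tilde c)$ have the same size and use the same indeterminates $X$. Suppose that $w_i\ne0$ and $q_i\ne0$ for all $i$. If $\operatorname{span}q=\operatorname{span}\tilde q$, then Eq (6) holds.*

*Proof.* There are matrices $T,\tilde T$ over $\mathbb F$ with $\tilde q=Tq$ and $q=\tilde T\tilde q$. By Eq (14),

$$
\tilde q_i\,\tilde p_i=q_i\,Tp_i,\qquad q_i\,p_i=\tilde q_i\,\tilde T\tilde p_i .
$$

The second identity shows that $\tilde q_i\ne0$ and $\tilde w_i\ne0$. With $\phi_i=\tilde q_i/q_i$, the identities read

$$
\phi_i\,\tilde p_i=Tp_i,\qquad \phi_i^{-1}p_i=\tilde T\tilde p_i. \tag{15}
$$

Each of $p_i$ and $\tilde p_i$ has an entry with nonzero constant term. So $\phi_i$ and $1/\phi_i$ are both power series, and $\lambda_i=\phi_i|_{X=0}$ is a nonzero filter. Setting $X=0$ gives

$$
\tilde c_i=\lambda_ic_i,\qquad Tw_i=\lambda_i\tilde w_i,\qquad \tilde T\tilde w_i=w_i/\lambda_i .
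$$

It remains to prove $\lambda_i\tilde W_{ij}=W_{ij}\lambda_j$.

Apply $\partial_j$ to the first identity in Eq (15) and set $X=0$:

$$
(\partial_j\phi_i)|_{X=0}\;\tilde w_i+\lambda_i\tilde W_{ij}\,\tilde w_j=W_{ij}\lambda_j\,\tilde w_j .
$$

If $\tilde w_i$ and $\tilde w_j$ are linearly independent, the claim follows.

For $i=j$, apply $T$ to the last identity in Eq (14). Since $\partial_j\tilde q\ne0$, we obtain $\tilde p_{jj}=p_{jj}$, and so $\tilde W_{jj}=W_{jj}$.

Finally, let $\tilde w_i=\kappa\tilde w_j$ with $\kappa\in\mathbb F$. Applying $\tilde T$ gives $w_i/\lambda_i=\kappa w_j/\lambda_j$. The $j$th entries of these two equations yield

$$
\tilde W_{ij}=\kappa\tilde W_{jj}=\kappa W_{jj}=W_{ij}\lambda_j/\lambda_i .
$$

Thus Eq (6) holds with $\Lambda=\operatorname{diag}(\lambda_i)$. ∎

### Proof of Theorem 2

Let $C^0=\sum_kD_kq_k\bar q_k$ be the value of $C$ at $R=\bar R=0$. By Eq (14), $\partial_iq\ne0$ for every $i$. Lemma 10 gives $\partial_iC^0\ne0$, and hence $\partial_iC\ne0$.

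By Lemma 9, $\tilde N\ge N$. If $\tilde N=N$, the working points agree and $C=\tilde C$ as rational functions. Setting $R=\bar R=0$ gives $C^0=\tilde C^0$. Lemma 10 yields $\operatorname{span}q=\operatorname{span}\tilde q$, and Lemma 11 yields equivalence. ∎

### Proof of Theorem 3

The polynomial

$$
\Delta=\det(\mathbb 1-XW)=\sum_{S\subseteq\{1,\dots,N\}}(-1)^{|S|}\det(W_{SS})\prod_{i\in S}X_i
$$

has degree at most one in each variable. By Eq (14) and strong connectivity,

$$
\partial_i\log\Delta=-p_{ii}\ne0,\qquad \partial_j\partial_i\log\Delta=-p_{ij}p_{ji}\ne0 .
$$

The first relation shows that $\Delta$ involves every variable. The second shows that it is irreducible, because two nonconstant factors would involve disjoint sets of variables. (This irreducibility is a known fact about principal minors, proved here for completeness.)

Up to sign, $\Delta\chi$ is the determinant of $\mathbb 1-XW$ bordered by the column $XI^{\mathrm C}$ and the row $c^{\mathrm T}$. It therefore also has degree at most one in each variable. If $\Delta$ divided it, $\chi$ would be independent of $X$. This is impossible, since $\chi\ne0$ and $\chi|_{X=0}=0$. So $\Delta$ is the denominator of $\chi$ in lowest terms. In particular, $\partial_i\,\delta C\ne0$ for all $i$.

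Lemma 9 gives $\tilde N\ge N$. If $\tilde N=N$, the working points agree, and by Lemma 10 the response $\tilde\chi$ is a nonzero $\mathbb F$-multiple of $\chi$. Since $\tilde\Delta\tilde\chi$ is a polynomial, $\Delta$ divides $\tilde\Delta$. Comparing degrees in each variable, and then constant terms, gives $\tilde\Delta=\Delta$. The principal minors are therefore equal. ∎

### Proof of Theorem 4

(a) Substitution into Eq (3) shows that the circuit with connectivity $W+\beta c^{\mathrm T}$ has the response vector

$$
q^\beta=\frac{q}{1-\sum_i\beta_iX_iq_i}. \tag{16}
$$

Both $C$ and $\delta C$ are thus multiplied by the same factor.

(b) Put $\Theta=C/\delta C$. At $R=\bar R=0$ it has the form in Lemma 10, with $y=q/\chi$. If $\partial_i\Theta=0$, then $\partial_i(q/\chi)=0$, so $q_ip_i$ is proportional to $q$. Multiplying by $(\mathbb 1-XW)^{\mathrm T}$ makes $w_i$ proportional to $c$, which is excluded.

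Lemma 9 therefore gives $\tilde N\ge N$. If $\tilde N=N$, the working points agree. Setting $R=\bar R=0$ and using Lemma 10 gives

$$
\operatorname{span}\tilde q=(\tilde\chi/\chi)\operatorname{span}q .
$$

Choose $k$ with $\tilde c_k\ne0$, and choose $\tilde\beta$ such that column $k$ of $\hat W=\tilde W+\tilde\beta\tilde c^{\mathrm T}$ vanishes. Let $\hat q$ be the response vector of $(\hat W,\tilde c)$. Then $\hat q_k=\tilde c_k$. By Eq (16),

$$
1\in\operatorname{span}\hat q=\phi\operatorname{span}q
$$

for some nonzero $\phi\in\mathbb F(X)$. So $1/\phi\in\operatorname{span}q$. Eq (3) gives $q_l=c_l+\sum_iq_iX_iW_{il}$, and therefore

$$
1/\phi=\gamma_0+\sum_i\gamma_iX_iq_i\qquad\text{with }\gamma_0,\gamma_i\in\mathbb F .
$$

Choose $l$ with $c_l\ne0$. Then $\phi q_l\in\operatorname{span}\hat q$ is a power series, and $q_l$ has nonzero constant term. Hence $\phi$ is a power series, which forces $\gamma_0\ne0$.

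With $\beta_i=-\gamma_i/\gamma_0$, Eq (16) now gives $\operatorname{span}\hat q=\operatorname{span}q^\beta$. All entries of $q^\beta$ and all rows of $W+\beta c^{\mathrm T}$ are nonzero. By Lemma 11, $\tilde c=\Lambda c$ and $\hat W=\Lambda^{-1}(W+\beta c^{\mathrm T})\Lambda$. It follows that

$$
\tilde W=\Lambda^{-1}\bigl(W+(\beta-\Lambda\tilde\beta)\,c^{\mathrm T}\bigr)\Lambda . \qquad∎
$$

### Proofs of the corollaries

Eq (7) is the feedback $\beta=(0,\,t\,h_{\mathrm I})^{\mathrm T}$, so Theorem 4(a) gives equal power ratios. Now let the working points be heterogeneous. Every member of the family satisfies the hypotheses of Theorem 2. Of any two members, at least one has $w_{\mathrm{IE}}(t)>0$ and is strongly connected. A nonzero current stimulus has $\chi\neq0$, because the linear part of $\chi$ is $\sum_kc_kI_k^{\mathrm C}X_k$. By Theorems 2 and 3, equal resting spectra or equal excess spectra would thus force equal values of $W_{\mathrm{II}}$, and hence of $t$. This proves Corollary 5. ∎

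For Corollary 6 we use a theorem of Sontag [19]. Let $B(\theta,\omega)$ be real analytic, where $\theta$ ranges over an $r$-dimensional analytic manifold and $\omega$ over a connected analytic manifold. Then, for almost every $(\omega_1,\dots,\omega_{2r+1})$, any two parameters for which $B$ agrees at these points give the same $B$ at every $\omega$. Apply this to $B=C(i\omega;\theta)$, and then apply Theorem 2 in both directions. ∎
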